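# THE OPTIMAL MRV PARAMETER AT SINGULAR POINTS: ALMOST SURE CONVERGENCE CAN COEXIST WITH GENERIC DIVERGENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Newton-like method with modification of the right-hand-side vector (MRV), run with its optimal parameter, at a singular root of a $C^3$ system in $R^d$. The null space is one-dimensional and the second derivative is nondegenerate on it. Starting points lie in a small cone from which the Newton and chord methods converge. For every $d\ge2$ there is an open set of such problems on which the method converges, from every point of the cone, to a point that is not a root. For every $d\ge3$ there is another open set on which it converges to the root from almost every point of the cone, but has no limit for a residual set of starting points.

*AMS Mathematics Subject Classification (2020):* 65H10, 37N30

*Key words and phrases:* nonlinear system, singular root, MRV method, optimal parameter, doubling map

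## 1. Introduction

Let $F$ be a $C^3$ mapping of a neighborhood of $x^*\in R^d$ into $R^d$, and let $x^*$ solve

$$F(x)=0. \tag{1}$$

We take $x^*=0$ and use the Euclidean norm. The MRV method of Krejić and Lužanin [9] factorizes only $F'(x^0)$ and corrects the right-hand side by means of one scalar parameter. With their optimal choice of this parameter it reads as follows.

**Algorithm. Optimal MRV.** Put $H(x)=F'(x)-F'(x^0)$. For $n=0,1,2,\dots$

- Step 1. Define $s^n(\alpha)$ by $F'(x^0)s^n(\alpha)=(\alpha H(x^n)-I)F(x^n)$.
- Step 2. Choose $\alpha_n\in R$ to minimize $\|F(x^n)+F'(x^n)s^n(\alpha)\|$.
- Step 3. Set $x^{n+1}=x^n+s^n(\alpha_n)$.

Since $H(x^0)=0$, the first step is a Newton step. We call the iteration *well defined* if $F'(x^0)$ is nonsingular, the iterates stay in the domain of $F$, and $\alpha_n$ is unique for all $n\ge1$. Regular roots are treated in [9], and a damped variant is studied in [2].

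Write $J=F'(0)$ and $B=F''(0)$, and let $N$ and $X$ be the null space and the range of $J$. Our standing assumption is

$$N=\operatorname{span}(\phi),\qquad R^d=N\oplus X,\qquad e:=B(\phi,\phi)\notin X. \tag{2}$$

Let $\mathcal P_d$ be the set of pairs $(J,B)$ satisfying (2), with the relative Euclidean topology. With the projectors $P_N,P_X$ of the splitting in (2), put

$$W_{\rho,\theta}=\{x:\ 0<\|x\|\le\rho,\ \|P_Xx\|\le\theta\|P_Nx\|\},$$

and define $\tau_n$ by $P_Nx^n=\tau_nP_Nx^0$. The following results are quoted for comparison only.

**Theorem 1.1.** *Assume (2), and let $x^0\in W_{\rho,\theta}$ with $\rho,\theta$ sufficiently small. Then Newton's method converges to $x^*$ with $\tau_{n+1}/\tau_n\to1/2$ [5, 12], and the chord method converges to $x^*$ with $\tau_n$ of order $1/n$ [6].*

Lužanin and Lukić [10] extend the second statement to MRV iterations whose parameters obey a bound fixed in advance. They also describe the optimal parameter, but it comes with no such bound. We ask whether the method still converges when the parameter is the optimal one.

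For $d=1$ it does, since it is then Newton's method. Theorem 2.6 shows that for $d\ge2$ it can fail on the whole cone. Theorem 2.7 shows that for $d\ge3$ the starting points that lead to $x^*$ can form a subset of the cone that has full measure and is meager. Each theorem holds on a nonempty open subset of $\mathcal P_d$, with arbitrary higher-order terms. We make no claim about the remaining problems.

Griewank and Osborne [7] found divergent and chaotic behavior of Newton's method at *irregular* singularities, which (2) excludes. Here the chaos is produced by the choice of parameter. The study of an algorithm through its rescaled dynamics is developed in [11]. Invariant sets that attract on average but contain repelling orbits are familiar from the theory of riddled basins [1, 3]. In our case the direction transverse to the invariant set is neutral, and the iteration map itself depends on $x^0$. The invariant cones and the conjugacy used below are standard tools [8].

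## 2. Main Results

We first rescale the iteration. Fix an isomorphism $U:R^{d-1}\to X$ and write

$$x^0=r(\phi+U\eta),\qquad x=t\phi+\tfrac12t^2Uy,\qquad t=r\tau. \tag{3}$$

With $(\cdot)^2$ denoting a repeated argument, define

$$\begin{aligned}
K&=\int_0^1F''(\omega x)(\tau\phi+\tfrac12r\tau^2Uy,\cdot)\,d\omega,\\
K_0&=\int_0^1F''(\omega x^0)(\phi+U\eta,\cdot)\,d\omega,\\
z&=JUy+2\int_0^1(1-\omega)F''(\omega x)(\phi+\tfrac12tUy)^2\,d\omega,\\
z_0&=2\int_0^1\omega F''(\omega x^0)(\phi+U\eta)^2\,d\omega .
\end{aligned}\tag{4}$$

For $(a,u)\in R\times R^{d-1}$ let $M(a,u)=aK\phi+(J+rK)Uu$, and define $M_0$ in the same way with $K_0$. By (2), $M_0$ is nonsingular for small $r$ and $\eta$.

**Lemma 2.1.** *Let $r\neq0$ and $\eta$ be small. Then $F'(x^0)$ is nonsingular, and $x^1$ has the coordinates*

$$\tau_1=a/2,\qquad y^1=4u/a^2,\qquad\text{where }(a,u)=M_0^{-1}z_0. \tag{5}$$

*If $\tau\ne0$ and $v:=MM_0^{-1}(K_0-K)z\neq0$, the optimal parameter at $x$ is $\beta/r$, where $\beta$ is the unique minimizer of*

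$$\|z-M(g,h)\|,\qquad (g,h)=M_0^{-1}\big(z+\beta(K_0-K)z\big). \tag{6}$$

*If also $\tau g\ne2$, the next iterate has the coordinates*

$$\Phi(\tau,y)=(\tau^+,y^+)=\Big(\tau(1-\tfrac12\tau g),\ \frac{y-h}{(1-\frac12\tau g)^2}\Big). \tag{7}$$

*Proof.* Taylor's formula gives $F'(x)=J+rK$, $F'(x^0)=J+rK_0$, $F(x)=\frac12t^2z$ and $F'(x^0)x^0-F(x^0)=\frac12r^2z_0$. Put $S(a,u)=(a/r)\phi+Uu$. Then $F'(x)S=M$ and $F'(x^0)S=M_0$. Hence $x^1=\frac12r^2SM_0^{-1}z_0$, which is (5). For $\beta=r\alpha$ the step is $s=-\frac12t^2S(g,h)$, and $F(x)+F'(x)s=\frac12t^2(z-M(g,h))$. This gives (6) and (7). □

In the variable $Z=2/\tau$, the first component of (7) becomes

$$Z^+=Z+G,\qquad G=\frac{g}{1-\frac12\tau g}. \tag{8}$$

Formulas (4)–(7) also make sense for $r=0$ and for $\tau=0$. As $r\to0$, the quantities in (4) converge in $C^1$ on compact sets of $(\tau,y,\eta)$. Their limits depend only on $J,B,\phi,U$, and do so continuously. Moreover, $\phi$ and $U$ can locally be chosen continuously on $\mathcal P_d$, by applying $P_N$ and $P_X$ to fixed choices. The same convergence and continuity therefore hold for (5), and for $\beta$, $g$ and $\Phi$ on compact sets where $v\ne0$ and $\tau g\neq2$ in the limit.

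**The model.** Let $b_1,\dots,b_{d-1}$ be the standard basis of $R^{d-1}$. Let $\Pi$ be the orthogonal projector onto the first $j$ of these vectors, where $j=1$, or $j=2$ and $d\ge3$. Put

$$\phi=(1,-1,0,\dots,0)^T,\qquad Uu=(0,u)^T,\qquad e=\phi-Ub_1=(1,-2,0,\dots,0)^T.$$

For $\nu>0$ define

$$F_\nu(t\phi+Uu)=Uu+\tfrac12t^2e+\frac t\nu\big(\tfrac12u_1e+U\Pi u\big). \tag{9}$$

This mapping satisfies (2). If $j=2$, we write $\eta=\eta'+\nu\sigma b_2$ with $\eta'\perp b_2$. If $j=1$, we put $\eta'=\eta$ and omit all terms containing $\sigma$. By the *model* we mean (5)–(7) for $F_\nu$ with $r=0$ and $\eta'=0$.

Put $\xi=y-b_1$. In the model,

$$z=\phi+U\xi,\qquad z_0=e+2\sigma Ub_2,$$
$$M(a,u)=\tau ae+Uu,\qquad M_0(a,u)=ae+U(u+a\sigma b_2),$$
$$(K_0-K)z=\frac{1-\tau}\nu(\mu e+Um),\qquad \mu=\nu+\tfrac12\xi_1,\qquad m=\Pi\xi+\frac{\nu\sigma}{1-\tau}b_2 .$$

Thus $\tau_1=\frac12$ and $\xi^1=-b_1+4\sigma b_2$. With $\lambda=-\beta(1-\tau)/\nu$ we get

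$$g=1-\lambda\mu,\qquad \xi^+=\frac{\lambda m+g\sigma b_2}{(1-\frac12\tau g)^2}-b_1, \tag{10}$$

where $\lambda$ minimizes $\|(1-\tau g)e+U(\lambda m+g\sigma b_2)\|$. These formulas extend smoothly to $\nu=0$. We need three special cases, all with $\sigma=0$, so that $\lambda$ minimizes $\|(1-\tau)e+\lambda(\tau\mu e+U\Pi\xi)\|$.

If $\Pi\xi=\xi_1b_1\neq0$ and $\kappa=\frac12+\nu/\xi_1\ne0$, then

$$g=\frac{1-2\kappa+\tau\kappa(5\kappa-2)}{1-4\tau\kappa+5\tau^2\kappa^2},\qquad \xi^+=\Big(\frac{1-g}{\kappa(1-\frac12\tau g)^2}-1\Big)b_1. \tag{11}$$

If $j=2$, $\nu=0$ and $\Pi\xi\ne0$, then

$$g=\frac{\frac14\tau\xi_1^2+\xi_2^2}{Q\xi_1^2+\xi_2^2},\qquad Q=1-2\tau+\tfrac54\tau^2. \tag{12}$$

If $j=2$, $\tau=0$ and $(\xi_1,\xi_2)=R(\cos\psi,\sin\psi)$ with $R>0$, then $\lambda=2R^{-1}\cos\psi$ and

$$\xi^+=(\cos2\psi,\sin2\psi,0,\dots,0),\qquad G=g=\sin^2\psi-\frac{2\nu}R\cos\psi. \tag{13}$$

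In each case the vector multiplying $\lambda$ is nonzero, so the minimizer is unique. Formula (13) contains the mechanism of Theorem 2.7. The angle is doubled, and $G$ has mean value $\frac12$ but is negative at the fixed angle $\psi=0$ when $\nu>0$.

For fixed $\nu>0$, a statement is said to hold *for nearby data* if the pair $(J,B)$ of $F_\nu$ has a neighborhood $\mathcal O\subset\mathcal P_d$ with the following property: for every $F$ whose pair lies in $\mathcal O$, the statement holds for all sufficiently small $r\neq0$ and $\eta$.

Consider strict inequalities on compact sets that involve $(\tau_1,\xi^1)$, $g$, $\Phi$ and their first derivatives in $(\tau,\xi,\sigma)$. By the continuity noted above, they pass from the model with $\nu=\sigma=0$ to the model with small $\nu>0$ and $\sigma=0$, and from the latter to nearby data. A dot will denote $d/d\sigma$ along an orbit.

**Lemma 2.2.** *For $\nu=\sigma=0$ the model orbit satisfies $\tau_n>0$, $\xi^n\in\operatorname{span}(b_1)$ and $(\tau_n,\xi^n)\to(0,b_1)$. If $j=2$, then $|\dot\psi_n|\to\infty$, while $\dot\tau_n=\dot R_n=0$ and $(I-\Pi)\dot\xi^n=0$.*

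*Proof.* For $0<\tau\le\frac12$ we have $\frac5{16}\le Q\le1$, so (11) gives $g=\tau/(4Q)\in[\frac\tau4,\frac25]$. Since $1-g\le(1-\frac12\tau g)^2\le1$,

$$y_1^+=\frac{2(1-g)}{(1-\frac12\tau g)^2}\in[\tfrac65,2].$$

Thus $\xi_1^+\ge\frac15$ and the orbit is defined. The numbers $\tau_n$ decrease to $0$, and $\xi^n\to b_1$.

Let $j=2$. The model is invariant under $(\sigma,\xi_2)\mapsto(-\sigma,-\xi_2)$, so $\tau_n$ and $R_n$ are even in $\sigma$. Also $(I-\Pi)\xi^n=0$. Differentiating (10) at $\sigma=\xi_2=0$, where $\lambda=2(1-g)/\xi_1$ and $\dot\psi=\dot\xi_2/\xi_1$, gives

$$\dot\psi^+=\frac{y_1^+}{y_1^+-1}\Big(\dot\psi+\frac g{2(1-g)}\Big). \tag{14}$$

Hence $|\dot\psi^+|\ge2(|\dot\psi|-\frac13)$. As $\dot\psi_1=-4$, the claim follows. □

**Lemma 2.3.** *There is $\tau_*>0$ such that the following holds for the model with $\sigma=0$ and any sufficiently small $\nu>0$. For every $\varepsilon\in(0,\nu]$, $\Phi$ maps*

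$$D_\varepsilon=\{\varepsilon\le\tau\le\tau_*,\ \xi=\xi_1b_1,\ |\xi_1-1|\le\tfrac12\}$$

*into itself and is a contraction there in a suitable metric. At its fixed point $p_\nu\in D_\nu$, the full derivative of $\Phi$ has $j-1$ eigenvalues greater than $1$. All its other eigenvalues have modulus less than $1$.*

*Proof.* By (11), $G$ and $\xi_1^+$ are smooth functions of $(\tau,\kappa)$ near $(0,\frac12)$. At that point $G=0$, $\partial_\tau G=\frac14$, $\partial_\kappa G=-2$ and $\xi_1^+=1$. Choose $\tau_*$ small and then $\nu$ small. On $D_\varepsilon$ we then have $|\xi_1^+-1|\le\frac14$ and $\frac15\le\partial_\tau G\le\frac13$. Moreover $G>0$ for $\tau=\tau_*$, and

$$G=\tfrac14\tau-2\nu/\xi_1+O(\nu^2)<0\qquad\text{for }\tau\le\nu.$$

In the coordinates $(Z,\xi_1)$, with $C$ independent of $\nu$ and $\varepsilon$,

$$0<\frac{\partial Z^+}{\partial Z}\le1-\frac{\tau^2}{10},\qquad \Big|\frac{\partial\xi_1^+}{\partial Z}\Big|\le C\tau^2,\qquad \Big|\frac{\partial Z^+}{\partial\xi_1}\Big|+\Big|\frac{\partial\xi_1^+}{\partial\xi_1}\Big|\le C\nu .$$

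The monotonicity in $Z$ and the signs of $G$ show that the rectangle $D_\varepsilon$ is invariant. In the norm $|Z|+\sqrt\nu\,|\xi_1|$, the derivative has norm at most $1-\varepsilon^2/20$ if $\nu$ is small. This gives the contraction and two of the eigenvalues.

The plane $\xi=\xi_1b_1$ is invariant and $(I-\Pi)\xi^+=0$. So the remaining eigenvalues vanish, except that for $j=2$ there is the eigenvalue $\partial\xi_2^+/\partial\xi_2$. By (10) it equals $(\xi_1+1)/\xi_1>1$ at $p_\nu$. □

In the next two lemmas $j=2$. We use the coordinates $(\tau,\psi,w)$, where $w=(R-1,\xi_3,\dots,\xi_{d-1})$, and we put $\delta=10^{-3}$. With $r$ and $\eta'$ fixed, $\sigma$ runs through a small interval $\Sigma=[-\sigma_0,\sigma_0]$.

**Lemma 2.4.** *There are $\hat\tau\in(0,\tau_*]$ and $n_0$ such that, for sufficiently small $\nu>0$ and nearby data, the iteration is well defined and $\tau_n>0$. For $n\ge n_0$ the orbit lies in*

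$$\mathcal A=\{0\le\tau\le\hat\tau,\ \|w\|\le\tfrac12\},$$

*and the angles have real determinations, of class $C^1$ on $\Sigma$, such that*

$$|\psi_{n+1}-2\psi_n|\le\delta,\qquad |Z_{n+1}-Z_n-\sin^2\psi_n|\le\delta, \tag{15}$$

$$|\dot\psi_n|\ge(2-\delta)^{n-n_0},\qquad |\dot Z_n|\le C|\dot\psi_n|, \tag{16}$$

*with $C$ independent of $n$ and $\sigma$.*

*Proof.* First let $\nu=\sigma=0$. By (13), $f=(\psi^+-2\psi,w^+)$ vanishes on the compact set $\{\tau=0,\ \|w\|\le\frac12\}$. Let $L\ge1$ be a strict bound, near this set, for $g$ and for the first partial derivatives of $f,g,G$ in $\tau,\psi,w,\sigma$. Put $\gamma=\delta/(2L)$. Choose $\hat\tau$ so small that on $\mathcal A$

$$\|f\|<\delta,\quad |G-\sin^2\psi|<\delta,\quad \|\partial_\psi f\|+\|\partial_wf\|<\tfrac\delta2,\quad |\tau g|<1, \tag{17}$$

and that each of the four partial derivatives of $\frac12\tau^2g$ has norm less than $\gamma/8$. By (12), $g>0$ on $\mathcal A\cap\{\tau\ge\hat\tau/2\}$. By Lemma 2.2, at some time $n_0$ the orbit is interior to $\mathcal A$ and satisfies

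$$|\dot\tau|+1<\gamma|\dot\psi|,\qquad \|\dot w\|<|\dot\psi|. \tag{18}$$

All these properties persist for small $\nu$ and for nearby data.

The set $\mathcal A\cap\{\tau>0\}$ is then invariant. Indeed, $\|w^+\|<\delta$ and $0<\tau^+<2\tau$, while $\tau^+<\tau$ if $\tau\ge\hat\tau/2$. If (18) holds at a point of $\mathcal A$, then

$$\|\dot f\|\le\tfrac\delta2|\dot\psi|+L(|\dot\tau|+1)\le\delta|\dot\psi|,\qquad |\dot\tau^+|+1\le\tfrac{11}8\gamma|\dot\psi|.$$

So $|\dot\psi^+|\ge(2-\delta)|\dot\psi|$, and (18) holds at the next point. This proves (15) and the first part of (16). Finally, $|\dot Z_{n+1}-\dot Z_n|\le3L|\dot\psi_n|$ by (8) and (18). Summing a geometric series gives the second part of (16). □

By a *cell of generation $n$* we mean an interval $[2\pi i2^{-n},2\pi(i+1)2^{-n}]$ with integer $i$.

**Lemma 2.5.** *Fix a sufficiently small $\nu>0$. There is $Z_*>0$ such that, for nearby data, $\Psi=\lim2^{-n}\psi_n$ is a homeomorphism of $\Sigma$ onto an interval, and the following hold for $n>n_0$.*

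*a) If $\Psi(\sigma)$ and $\Psi(\sigma')$ lie in one cell of generation $n$, then $|\sigma-\sigma'|\le C_0(2-\delta)^{-n}$ and $|Z_n(\sigma)-Z_n(\sigma')|\le C_0$, with $C_0$ independent of $n,\sigma,\sigma'$.*

*b) $|Z_{n+1}-Z_n-\sin^2(2^n\Psi)|\le2\delta$.*

*c) If $2^n\Psi\in2\pi\mathbb Z$ and $Z_n\ge Z_*$, then $Z_{n+1}\le Z_n-\nu$.*

*Proof.* By (15) the limit is uniform, and

$$2^n\Psi-\psi_n=\sum_{i\ge0}2^{-i-1}(\psi_{n+i+1}-2\psi_{n+i}). \tag{19}$$

Hence $|2^n\Psi-\psi_n|\le\delta$, which gives b). Under the hypothesis of a), $|\psi_n(\sigma)-\psi_n(\sigma')|\le2\pi+2\delta$. Since $\dot\psi_n$ has constant sign, integrating (16) gives a). In particular the continuous function $\Psi$ is injective.

For c), note that $|Z_{k+1}-Z_k|\le2$ for $k\ge n_0$. So, for any fixed $\ell$, a large $Z_*$ makes $\tau_{n-1},\dots,\tau_{n+\ell}$ as small as we please. By (13), $f$ vanishes at $\tau=\sigma=0$ in the model with the given $\nu$. Therefore $w^n$ and the first $\ell$ terms of (19) are as small as we please for large $Z_*$ and nearby data. The rest of (19) is at most $\delta2^{-\ell}$ in modulus. Thus $(\tau_n,\psi_n,w^n)$ can be made arbitrarily close to $(0,0,0)$, with the angle taken modulo $2\pi$. At that point the model has $G=-2\nu$. □

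We can now answer the question of the Introduction.

**Theorem 2.6.** *Let $d\ge2$. There are a nonempty open set $\mathcal O\subset\mathcal P_d$ and $c>0$ with the following property. If $F\in C^3$, $F(0)=0$, $(J,B)\in\mathcal O$, and $\rho,\theta$ are sufficiently small, then for every $x^0\in W_{\rho,\theta}$ the optimal MRV iteration is well defined and converges R-linearly to a point $\bar x$ with*

$$F(\bar x)\neq0,\qquad \|P_N\bar x\|\ge c\|P_Nx^0\|.$$

*Proof.* Take $j=1$. By Lemma 2.2, the model orbit with $\nu=0$ satisfies $0<\tau<\tau_*$ and $|\xi_1-1|<\frac12$ at some finite time. For small $\nu>0$ the model orbit is therefore in $D_\nu$ at that time. By Lemma 2.3 it converges to $p_\nu$, where the derivative of $\Phi$ has spectral radius less than $1$.

Fix such a $\nu$. In a suitable norm, $\Phi$ maps a small closed ball around $p_\nu$ into its interior, its derivative has norm less than $1$ there, and the orbit enters the interior in finite time. These three properties persist for nearby data. Hence $(\tau_n,y^n)$ converges geometrically to a point of the ball.

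For a small ball, $\tau\ge\nu/2$ at this point. Also $z\neq0$ there, since $z$ is close to $e+Uy$, whose first component is $1$. So $F(\bar x)=\frac12t^2z\ne0$. Finally, $r$ and $\eta$ are uniformly small on $W_{\rho,\theta}$ when $\rho$ and $\theta$ are small. □

**Theorem 2.7.** *Let $d\ge3$. There are a nonempty open set $\mathcal O\subset\mathcal P_d$ and $c>0$ with the following property. If $F\in C^3$, $F(0)=0$, $(J,B)\in\mathcal O$, and $\rho,\theta$ are sufficiently small, then the optimal MRV iteration is well defined for every $x^0\in W_{\rho,\theta}$, and:*

*a) For Lebesgue almost every $x^0\in W_{\rho,\theta}$, the iterates converge to $x^*$, and $3/n\le\tau_n\le5/n$ for all large $n$.*

*b) For a dense set of $x^0\in W_{\rho,\theta}$, they converge R-linearly to a point that is not a root.*

*c) For a residual set of $x^0\in W_{\rho,\theta}$, they have no limit:*

$$\liminf_{n\to\infty}\|x^n\|=0,\qquad \limsup_{n\to\infty}\|P_Nx^n\|\ge c\|P_Nx^0\|.$$

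*d) For every real sequence with $a_n\to\infty$ and $a_{n+1}-a_n\to0$, there is a dense set of $x^0\in W_{\rho,\theta}$ for which $a_n\|x^n\|\to\|P_Nx^0\|$.*

*Proof.* Take $j=2$, and fix $\nu$ so small that Lemmas 2.3–2.5 apply. For small $\rho,\theta$ the set $W_{\rho,\theta}$ is covered by the segments $\sigma\in\Sigma$, with $r$ and $\eta'$ fixed, to which those lemmas refer. It also lies in the closure of its interior, and each $Z_n$ is continuous in $x^0$. So it suffices to prove a), b) and d) on each segment, using Fubini's theorem for a). Since $y^n$ is bounded, (3) gives

$$\|x^n\|=\tau_n\|P_Nx^0\|(1+O(\tau_n)). \tag{20}$$

a) Put $T_n(\Psi)=\sum_{k=1}^n\cos(2^k\Psi)$. Lemma 2.5 b) gives

$$|Z_n-\tfrac12n+\tfrac12T_n|\le2\delta n+O(1). \tag{21}$$

We estimate $T_n$ by the classical argument for multiplicative systems [4]. For $|u|\le1$ and real $q$ we have $\exp(qu)\le\cosh q+u\sinh q$. Every nonempty product of distinct functions $\cos(2^k\Psi)$ has mean zero. Hence the mean of $\exp(qT_n)$ over $[0,2\pi]$ is at most $\cosh^nq\le\exp(nq^2/2)$. Taking $q=\pm\frac1{20}$, we see that $|T_n|\ge n/20$ on a fraction at most $2\exp(-n/800)$ of this interval.

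On a cell of generation $n$, $T_n$ varies by at most $4\pi$. So, for large $n$, the set $\{|T_n|\ge n/10\}\cap\Psi(\Sigma)$ meets $O(2^n\exp(-n/800))$ such cells. By Lemma 2.5 a), its preimage in $\Sigma$ has measure

$$O\Big(\Big[\frac{2\exp(-1/800)}{2-\delta}\Big]^n\Big).$$

This is summable, because $2\exp(-1/800)<1.998<2-\delta$. By the Borel–Cantelli lemma, for almost every $\sigma$ we have $|T_n|<n/10$ for all large $n$. Then (21) gives $0.44n\le Z_n\le0.56n$ for large $n$, and a) follows.

b) The values of $\sigma$ for which $\Psi/2\pi$ is a dyadic rational are dense in $\Sigma$. For these, (19) and Lemma 2.5 c) show that the orbit eventually stays in the compact set

$$\mathcal A_0=\mathcal A\cap\{\tau\ge2/(Z_*+2),\ |\psi|\le\delta\},$$

where the angle is taken modulo $2\pi$.

Consider a two-sided orbit in $\mathcal A_0$ of the model with $\sigma=0$. In the model, $\psi=0$ implies $\psi^+=0$, so (17) gives $|\psi^+|\ge(2-\delta)|\psi|$ on $\mathcal A_0$. Hence $\psi=0$ along the orbit. Every point of the orbit is an image, so $(I-\Pi)\xi=0$. The orbit therefore lies in some $D_\varepsilon$, and by Lemma 2.3 it is constantly equal to $p_\nu$.

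Let $V$ be a small open neighborhood of $p_\nu$. For maps sufficiently close to the model, every forward orbit that stays in $\mathcal A_0$ eventually stays in $V$. Otherwise we could take maps tending to the model and longer and longer orbit segments in $\mathcal A_0$ with midpoints outside $V$. A subsequence would converge to a two-sided model orbit different from $p_\nu$.

Since $p_\nu$ is hyperbolic, every $C^1$-close map has a fixed point close to $p_\nu$. Split the displacement from that fixed point into stable and unstable parts, measured in adapted norms. If the unstable part ever exceeds the stable part, it continues to do so and grows geometrically until the orbit leaves $V$. So on an orbit that stays in $V$ the stable part dominates, and it then decays geometrically. The limit is not a root, as in Theorem 2.6. This proves b) for nearby data, with $Z_*$ unchanged.

c) For each $i$, the sets

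$$\bigcup_{n\ge i}\{x^0:Z_n>i\}\qquad\text{and}\qquad\bigcup_{n\ge i}\{x^0:Z_n<Z_*+3\}$$

are open in $W_{\rho,\theta}$. The first is dense by a), and the second by the proof of b). On the intersection of all these sets, c) holds with $c=2/(Z_*+3)$.

d) Regard $Z_k$ as a function of $\Psi$, and fix an integer $\ell\ge4C_0+2$. Every subinterval of $\Psi(\Sigma)$ contains a cell of a generation $n>n_0$ so large that

$$2a_k\ge Z_*+2\ell,\qquad 2|a_{k+\ell}-a_k|\le\nu\qquad(k\ge n).$$

Let $\Psi_0$ be the left endpoint of the cell, and put $\Delta=Z_n(\Psi_0)-2a_n$. We choose a subcell of generation $n+\ell$, with corresponding quantity $\Delta'$, as follows.

If $\Delta\ge0$, take the subcell containing $\Psi_0$. Lemma 2.5 c) applies at $\Psi_0$ for $\ell$ steps, so $\Delta'\le\Delta-\nu\ell+\nu\le\Delta$.

If $\Delta<0$, take the subcell containing $\Psi_1=\Psi_0+\frac{2\pi}32^{-n}$. Here $\sin^2(2^k\Psi_1)=\frac34$ for all $k\ge n$. Lemma 2.5 a) and b) give $\Delta'\ge\Delta+\frac\ell2-2C_0-\nu\ge\Delta$.

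In both cases $|\Delta'-\Delta|\le2\ell+C_0+1$, so

$$|\Delta'|\le\max\{|\Delta|,\ 2\ell+C_0+1\}.$$

Repeating the choice gives nested cells with bounded $\Delta$. At their common point, $Z_k-2a_k$ is bounded for $k=n,n+\ell,\dots$ by Lemma 2.5 a), and hence for all $k$. Thus $a_k\tau_k\to1$, and (20) gives d). □

**Remark 2.8.** In both theorems $\beta$ is bounded along the orbits and is bounded away from zero at $n=1$, where $\lambda$ is close to $-\frac65$. Hence $\sup_{n\ge1}|\alpha_n|$ is finite for every run, and has exact order $1/\|x^0\|$. This is consistent with [10] when the bound on the parameters is fixed before $\rho$. It shows that boundedness along each run is not enough.

## 3. Examples

For $d=3$ and $j=2$, the mapping (9) is

$$F_\nu(x)=\begin{bmatrix}\frac12x_1^2+\frac1{2\nu}x_1(x_1+x_2)\\[2pt] x_1+x_2-x_1^2\\[2pt] x_3+\frac1\nu x_1x_3\end{bmatrix}. \tag{22}$$

Here $N=\operatorname{span}([1,-1,0]^T)$, $X=\{x_1=0\}$ and $e=[1,-2,0]^T$. Theorem 2.7 applies to (22) for every sufficiently small $\nu>0$; we have not computed a threshold for $\nu$. In particular, every open part of the cone contains starting points with errors of order $1/n$, of order $n^{-1/2}$ and of order $1/\log n$, as well as starting points with no limit.

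Table 1 lists rounded values of the limit recursion of Lemma 2.2, obtained from (7), (11) and (14). The last column shows the growing sensitivity to the starting point. The proofs do not use these values.

| $n$ | $\tau_n$ | $\xi_1^n$ | $\dot\psi_n$ |
|---|---|---|---|
| 1 | 0.5000 | −1.0000 | −4.00 |
| 2 | 0.4500 | 0.4815 | −11.28 |
| 3 | 0.4177 | 0.5814 | −30.05 |
| 4 | 0.3939 | 0.6353 | −76.87 |
| 5 | 0.3751 | 0.6708 | −191.07 |

Table 1.

The first two components of (22) form the mapping (9) for $d=2$, to which Theorem 2.6 applies for small $\nu$. Putting $g=0$ and $\xi^+=\xi$ in (11) locates $p_\nu$:

$$\nu=\frac{\xi_1(1-\xi_1)}{2(1+\xi_1)},\qquad \tau=\frac{1-\xi_1^2}{3-2\xi_1}=8\nu+O(\nu^2).$$

As $\rho,\theta\to0$, the fraction of the initial error that remains in the limit tends to this value of $\tau$. At the limit point, $\alpha H(\bar x)F(\bar x)=F(\bar x)$ for the optimal $\alpha$. The modified right-hand side therefore vanishes although $F(\bar x)\ne0$, and a stopping test based only on the step length would accept $\bar x$ as a solution.
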